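# A Short Proof of Consistency for a Structural Distribution Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radavičius (2020) proved the consistency of a mixture estimator of the structural distribution of sparse counts. The theorem assumes that the cells fall into groups with asymptotically parametric latent distributions, that the group parameters have a limiting distribution, and that these parameters can be estimated consistently on average. We give a short proof by drawing two cells at random. The mean squared error for a test function is then the expectation of a bounded continuous function of two parameter estimates, and Slutsky's lemma shows that it tends to zero. The parametric family need only be weakly continuous, whereas the original theorem requires uniform continuity.

*Keywords*: structural distribution, sparse counts, consistency, weak convergence, Slutsky's lemma, Hoeffding's trick.

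## 1. Introduction

Suppose that $N$ observations are allocated to $n$ cells, giving counts

$$\mathbf y=(y_1,\dots,y_n)\sim Multinomial_n(N,\mathbf p),\qquad \mathbf p=(p_1,\dots,p_n).$$

In the regime of a *large number of rare events* (Khmaladze 1988), $N=O(n)$ as $n\to\infty$. The average count per cell then stays bounded, and attention shifts from the individual probabilities to their overall distribution.

**Structural distribution** The weak limit of the empirical distribution of the expected frequencies $Np_1,\dots,Np_n$ is called the *structural distribution*. The empirical distribution of the observed counts is in general inconsistent for it (Khmaladze 1988). When neighbouring cells have similar probabilities, consistency can be restored by grouping or smoothing the counts (Klaassen and Mnatsakanov 2000; van Es and Kolios 2002; van Es, Klaassen, and Mnatsakanov 2003).

Radavičius (2020) extended grouping to a hierarchical Poisson model, fitting a parametric distribution in each group and mixing the fitted distributions. The consistency proof in that paper, the only one known to us, has three lemmas. The first bounds the Lévy–Prokhorov distance between finite mixtures. The second identifies the structural distribution through an auxiliary mixture built from the true parameters. The third compares the estimator with this auxiliary mixture, using uniform continuity and a division of the groups into well and badly estimated ones.

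**Random cells** Van Es and Kolios (2002) computed the expectation of a grouped estimator by choosing a group at random, and bounded its variance separately using the independence of Poisson counts. The idea of studying a random distribution through *two* conditionally independent draws is due to Hoeffding (1952). See Dümbgen and Zerial (2011, Lemma 4.1) for a general form and Bücher and Kojadinovic (2017) for its use in the bootstrap.

Our contribution is to apply these known devices to the theorem of Radavičius. Each of its two conclusions then follows from one exact identity and a passage to the limit. The mixture inequality, the auxiliary mixture and the division of the groups all disappear, and so does the need for uniform continuity.

Section 2 gives the model and the theorem. Section 3 contains the proof.

## 2. Structural distribution estimator

The model, the assumptions and the estimator are those of Radavičius (2020). The latent intensities $\lambda_j\sim Q_j^{(n)}$, $j=1,\dots,n$, are independent. Given the intensities, the counts are independent with

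$$y_j\sim Poisson(\tau\lambda_j),\qquad j=1,\dots,n,$$

where the *sparsity rate* $\tau=\tau(n)>0$ is a convergent sequence. The *structural distribution for the rate* $\tau$ is the weak limit, if it exists, of

$$G_n:=\frac1n\sum_{j=1}^n Q_j^{(n)}.$$

Write $\mathcal M$ for the set of probability distributions on the real line and $\Pi$ for the Lévy–Prokhorov metric on it. Let $\{F_\theta,\ \theta\in\Theta\}\subset\mathcal M$, $\Theta\subset\mathbf R^k$, be a parametric family. For each $n$, partition the cells into groups $\Delta_0,\dots,\Delta_L$ of sizes $n_0,\dots,n_L$, where $L=L(n)$, and assign to them non-random parameters $\theta_\ell=\theta_\ell(n)\in\Theta$. Empty groups are ignored. Then

$$G_n=\sum_{\ell=0}^L\frac{n_\ell}{n}\,G_{n,\ell},\qquad G_{n,\ell}:=\frac1{n_\ell}\sum_{j\in\Delta_\ell}Q_j^{(n)}. \tag{1}$$

**Assumptions (P):**

(P1) $n_0=o(n)$ and $\max_{1\le\ell\le L}\Pi(G_{n,\ell},F_{\theta_\ell})\to0$.

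(P2) The distributions $H_n:=\sum_{\ell=0}^L (n_\ell/n)\,\delta_{\theta_\ell}$ converge weakly to a distribution $H$ on $\Theta$. Here $\delta_\theta$ is the unit mass at $\theta$.

(P3) The map $\theta\mapsto F_\theta$ from $\Theta$ to $(\mathcal M,\Pi)$ is uniformly continuous.

(P4) There are $\Theta$-valued estimators $\hat\theta_\ell$, computed from the counts in $\Delta_\ell$, such that for every $\varepsilon>0$

$$\sum_{\ell=1}^L\frac{n_\ell}{n}\,\mathbb P\{|\hat\theta_\ell-\theta_\ell|>\varepsilon\}\to0.$$

For the exceptional group $\Delta_0$, both $\theta_0$ and the $\Theta$-valued statistic $\hat\theta_0$ are arbitrary. The estimator and its target are

$$\widehat G_n:=\sum_{\ell=0}^L\frac{n_\ell}{n}\,F_{\hat\theta_\ell},\qquad G:=\int_\Theta F_\theta\,H(\mathrm d\theta). \tag{2}$$

Weak continuity of $\theta\mapsto F_\theta$ makes this map a Markov kernel, so $G$ is well defined.

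**Theorem.** *Suppose that (P1), (P2) and (P4) hold and that $\theta\mapsto F_\theta$ is weakly continuous, as it is under (P3). Then:*

*(i) $G_n\to G$ weakly, so $G$ is the structural distribution for the rate $\tau$;*

*(ii) $\widehat G_n$ is consistent for $G$, that is, $\Pi(\widehat G_n,G)\to0$ in probability.*

**Example.** Continuity is strictly weaker than (P3), even for the family underlying the negative binomial model. Let $F_{(a,s)}$ be the Gamma distribution with mean $a$ and shape $s$, and let $\Theta=(0,\infty)^2$. The density is continuous in $(a,s)$, so the family is weakly continuous by Scheffé's lemma. For $x>0$ and $z:=sx/a$,

$$\frac{e^{-z}z^s}{\Gamma(s+1)}\le F_{(a,s)}([0,x])=\frac1{\Gamma(s)}\int_0^z u^{s-1}e^{-u}\,\mathrm du\le\frac{z^s}{\Gamma(s+1)}.$$

Hence $F_{(e^m,\,c/m)}([0,x])\to e^{-c}$ as $m\to\infty$, for all $c,x>0$. Taking $c=x=1$ and $c=x=2$ gives

$$\liminf_{m\to\infty}\Pi\big(F_{(e^m,\,1/m)},F_{(e^m,\,2/m)}\big)\ge e^{-1}-e^{-2}.$$

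The two parameters are at distance $1/m$, so (P3) fails on this $\Theta$.

## 3. Proofs

We write $\Rightarrow$ for convergence in distribution and $\to_{\mathbb P}$ for convergence in probability. Three textbook facts are used.

(F1) The space $(\mathcal M,\Pi)$ is separable. Its topology is the weak one, generated by the maps $R\mapsto\int f\,\mathrm dR$ with $f$ bounded and continuous (Billingsley 1999, Theorem 6.8; Bogachev 2007, Theorem 8.3.2).

(F2) On a separable metric space, it suffices to test weak convergence on bounded Lipschitz functions (Dudley 2002, Theorem 11.3.3).

(F3) On a separable metric space, $H_n\to H$ weakly implies $H_n\otimes H_n\to H\otimes H$ weakly (Billingsley 1999, Theorem 2.8).

The only approximation step is Slutsky's lemma (Billingsley 1999, Theorem 3.1), whose usual proof we include.

**Lemma (Slutsky).** *Let $X_n,Y_n,X$ be random elements of a separable metric space with metric $d$. If $X_n\Rightarrow X$ and $d(X_n,Y_n)\to_{\mathbb P}0$, then $Y_n\Rightarrow X$.*

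**Proof.** For each bounded Lipschitz $g$ there is a constant $C$ with $|\mathbb Eg(Y_n)-\mathbb Eg(X_n)|\le C\,\mathbb E\min\{1,d(X_n,Y_n)\}\to0$. Apply (F2). □

**Proof of Theorem.** Draw two cells uniformly from $\{1,\dots,n\}$, independently of each other and of $\mathbf y$, and let $I,J$ be the labels of their groups. Thus $\mathbb P\{I=\ell\}=n_\ell/n$, and $(\theta_I,\theta_J)$ has distribution $H_n\otimes H_n$. Let $T,T'$ be independent with distribution $H$. By (P2), (F3) and the continuity of $\theta\mapsto F_\theta$,

$$F_{\theta_I}\Rightarrow F_T,\qquad(\theta_I,\theta_J)\Rightarrow(T,T').$$

Since $\mathbb P\{I=0\}=\mathbb P\{J=0\}\to0$, assumptions (P1) and (P4) give, respectively,

$$\Pi(G_{n,I},F_{\theta_I})\to_{\mathbb P}0,\qquad|\hat\theta_I-\theta_I|+|\hat\theta_J-\theta_J|\to_{\mathbb P}0.$$

Slutsky's lemma, in $\mathcal M$ and in $\Theta^2$, therefore yields

$$G_{n,I}\Rightarrow F_T,\qquad(\hat\theta_I,\hat\theta_J)\Rightarrow(T,T'). \tag{3}$$

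Fix a bounded continuous function $f$ and put $h(R):=\int f\,\mathrm dR-\int f\,\mathrm dG$ for $R\in\mathcal M$. The functional $h$ is bounded, continuous and affine, and $\mathbb E\,h(F_T)=0$ by the definition of $G$. By (1) and (3),

$$h(G_n)=\mathbb E\,h(G_{n,I})\longrightarrow\mathbb E\,h(F_T)=0,$$

which proves (i). By (2) and (3),

$$
\begin{aligned}
\mathbb E\big[h(\widehat G_n)^2\big]
&=\sum_{\ell,\ell'=0}^L\frac{n_\ell n_{\ell'}}{n^2}\,\mathbb E\big[h(F_{\hat\theta_\ell})\,h(F_{\hat\theta_{\ell'}})\big]\\
&=\mathbb E\big[h(F_{\hat\theta_I})\,h(F_{\hat\theta_J})\big]\longrightarrow\mathbb E\,h(F_T)\;\mathbb E\,h(F_{T'})=0.
\end{aligned}
$$

Hence $h(\widehat G_n)\to_{\mathbb P}0$ for every such $h$. By (F1), each $\Pi$-ball around $G$ contains a finite intersection of sets $\{R:|h(R)|<\eta\}$ with $\eta>0$. So $\widehat G_n$ lies in that ball with probability tending to one, which proves (ii). □
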